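# ENTROPY CONSTRAINED OPTIMAL TRANSPORT DECOMPOSES BY LINEARITY OF EXPECTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the theorem of Liu, Zhang, Chen and Khisti that quadratic optimal transport through an entropy bottleneck splits into quantization, transport and dequantization. We prove the whole theorem, including its two bounds and their equality case, by three substitutions into one identity. The identity holds because a difference of squared distances is affine in each of two arguments. The proof needs no cross-term calculation, no optimal coupling, no auxiliary optimization problem and no moment assumption. We also replace the multi-page derivation of the binary tradeoff without common randomness by one inequality for $2\times2$ matrices.

## 1 INTRODUCTION

A lossy compressor is often asked to produce outputs with a prescribed distribution. In perceptual compression the target is the source distribution itself (Blau & Michaeli, 2019), and without common randomness this requirement exactly doubles the least mean squared error (Yan et al., 2021). When the decoder must also denoise or deblur, the two distributions differ. Liu et al. (2022) model this as optimal transport with an entropy bottleneck. Their main result, Theorem 1, says that nothing is lost by quantizing the source, transporting the result to a quantized version of the target, and then dequantizing.

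The published proof is already short, but it rests on several separate facts. It uses an orthogonal decomposition for three-variable Markov chains, another for four-variable chains, the existence of an optimal coupling, and the agreement of two quantization problems and of their minimizers. We keep its two natural constructions and show that one elementary observation is enough to justify everything. The contributions are the following.

- We give a self-contained proof of Theorem 1 of Liu et al. (2022) for arbitrary distributions on $\mathbb R^n$. The entire argument is in Appendix A.1.
- Independently, we give a short proof of their formula for binary sources without common randomness. It looks only at the most likely message.

## 2 THEORETICAL FORMULATION

Let $p_X,p_Y$ be Borel probability distributions on $\mathbb R^n$, and let $0\le R<\infty$. Entropy is measured in bits, and a constraint $H(T)\le R$ includes the requirement that $T$ be discrete. Distortions take values in $[0,\infty]$.

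For discrete $T$, we define $\mathbb E[X|T]$ by averaging $X$ over each *atom*, that is, each event $\{T=t\}$ of positive probability. It exists when $X$ is integrable on every atom, and it is the usual conditional expectation when $X$ is integrable.

### 2.1 OPTIMAL TRANSPORT AND ITS DECOMPOSITION

**Definition 1** (Quadratic Transport). $W_2^2(\mu,\nu)$ is the infimum of $\mathbb E[\|U-V\|^2]$ over all couplings of $U\sim\mu$ and $V\sim\nu$.

**Definition 2** (Entropy Bottleneck; Liu et al., 2022). A *scheme* is a triple $(X,Z,Y)$ such that $X\sim p_X$ and $Y\sim p_Y$ are conditionally independent given $Z$, and $H(Z)\le R$. The least distortion without common randomness is

$$D_{\rm ncr}(p_X,p_Y,R)\triangleq\inf_{\text{schemes}}\mathbb E[\|X-Y\|^2].\tag{1}$$

A *quantizer* of $X$ is a random vector $\hat X\in\mathbb R^n$, jointly distributed with $X$, such that $H(\hat X)\le R$. It may be randomized. We call it *centered* if $\mathbb E[X|\hat X]=\hat X$.

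**Theorem 1** (Liu et al., 2022). *Define*

$$D_{\rm mse}(p_X,p_Y,R)\triangleq\inf_{\text{centered quantizers }\hat X,\hat Y}\ \mathbb E[\|X-\hat X\|^2]+\mathbb E[\|Y-\hat Y\|^2]+W_2^2(p_{\hat X},p_{\hat Y}),\tag{2}$$

$$D_{\rm mse}(p_X,R)\triangleq\inf_{\text{quantizers }\hat X}\ \mathbb E[\|X-\hat X\|^2].\tag{3}$$

*Then*

$$D_{\rm ncr}(p_X,p_Y,R)=D_{\rm mse}(p_X,p_Y,R)\ \ge\ D_{\rm mse}(p_X,R)+D_{\rm mse}(p_Y,R).\tag{4}$$

*If $\hat X^*$ and $\hat Y^*$ attain $D_{\rm mse}(p_X,R)$ and $D_{\rm mse}(p_Y,R)$, then also*

$$D_{\rm ncr}(p_X,p_Y,R)\le D_{\rm mse}(p_X,R)+D_{\rm mse}(p_Y,R)+W_2^2(p_{\hat X^*},p_{\hat Y^*}).\tag{5}$$

*Both bounds are equalities when $p_X=p_Y$ and the same minimizer is used on both sides.*

The original proof also takes the same minimizer on both sides. Remark 2 shows that this convention is necessary.

Our proof comes from the following observation. For fixed $a,b\in\mathbb R^n$, the function

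$$F(x,y)=\|x-y\|^2-\|x-a\|^2-\|y-b\|^2\tag{6}$$

is affine in $x$ and affine in $y$, because the terms $\|x\|^2$ and $\|y\|^2$ cancel. Its average over independent arguments is therefore its value at their means. This yields a classical identity in a form that covers every step of the theorem.

**Lemma 1** (Substitution of Means). *Let $U,V\in\mathbb R^n$ be conditionally independent given a discrete $T$. Suppose that $A=\mathbb E[U|T]$ and $B=\mathbb E[V|T]$ exist, as they do whenever $\mathbb E[\|U-V\|^2]<\infty$. Then*

$$\mathbb E[\|U-V\|^2]=\mathbb E[\|U-A\|^2]+\mathbb E[\|V-B\|^2]+\mathbb E[\|A-B\|^2].\tag{7}$$

The variable $T$ need not be the transmitted message, and it need not obey the rate constraint. The choice $T=Z$ gives the converse, $T=(\hat X,\hat Y)$ gives achievability, and $T=\hat X^*$ gives (5).

### 2.2 BINARY EXAMPLE

Let $X\sim\mathcal B(q_X)$ and $Y\sim\mathcal B(q_Y)$ be Bernoulli variables with $q_X,q_Y\in(0,1)$, so that squared error is Hamming distortion. Complementing both bits if necessary, assume $q_X+q_Y\le1$. Put $q=\min\{q_X,q_Y\}$, and let $H_b^{-1}$ be the inverse of the binary entropy function on $[0,1/2]$.

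**Theorem 2** (Liu et al., 2022, Eq. (22)). *For $0\le R\le H_b(q)$,*

$$D_{\rm ncr}(\mathcal B(q_X),\mathcal B(q_Y),R)=2-q_X-q_Y-\frac{2(1-q_X)(1-q_Y)}{1-H_b^{-1}(R)}.\tag{8}$$

*For larger $R$ the value is $|q_X-q_Y|$.*

The original derivation uses Theorem 1, two auxiliary lemmas, a reduction to three atoms, the exclusion of four configurations and a piecewise minimization. The proof in Appendix A.2 uses none of these.

## 3 COMPARISON OF PROOFS

We compare with the two closest proofs we know. These are Appendix A.2 of Liu et al. (2022) and Appendix A of Xie et al. (2024), which proves a mutual-information version of the equality in (4).

| Step | Earlier proofs | This proof |
|---|---|---|
| Converse | Decomposition along $X\leftrightarrow Z\leftrightarrow Y$, stated by Liu et al. and checked through three cross terms by Xie et al. | Lemma 1, proved by evaluating $F$ at the means |
| Achievability | A second decomposition, along $X\leftrightarrow\hat X\leftrightarrow\hat Y\leftrightarrow Y$ | Lemma 1 |
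| Transport term | A coupling that attains $W_2^2$ | Any coupling, so no existence theorem is needed |
| Lower bound | An auxiliary constrained problem $\tilde D_{\rm mse}$ (Liu et al.) | Termwise from (2) and (3) |
| Upper bound | Minimizers of $\tilde D_{\rm mse}$, matched to those of (3) by an asserted centroid property (Liu et al.) | Lemma 1 |
| Second moments | Assumed finite by Xie et al., and not discussed in the proof of Liu et al. | Not needed |

The passage from a scheme to its conditional means, and from two coupled quantizers back to a scheme, is due to Liu et al. The simplification lies in what is needed to analyze these constructions.

## 4 RELATED WORKS

Identity (7) is a form of the bias–variance decomposition, and we claim no novelty for it. Versions for clusters appear in low-rank optimal transport (Forrow et al., 2019; Schmidt et al., 2026, Remark A.7). Subtracting two losses so that their nonlinear parts cancel is a familiar device for Bregman divergences (Banerjee et al., 2005), and (6) applies it in two arguments at once. That an optimal quantizer is centered is the centroid condition of Lloyd (1982). Freirich et al. (2021) use a one-sided decomposition to determine the distortion-perception tradeoff for a fixed observation. The posterior sampling in Remark 1 is from Blau & Michaeli (2019), and Yan et al. (2021) showed that the resulting factor of two is exact. For a fixed binary joint distribution, Kumar et al. (2014, Proposition 8) find the least entropy of a variable that makes the pair conditionally independent. That problem is closely related to Theorem 2, and their solution uses cardinality bounds and case analysis. Chen & Khisti (2026) survey the wider area.

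## 5 CONCLUSION AND FUTURE WORK

The decomposition of entropy constrained quadratic transport and both of its bounds follow from averaging one function that is affine in each argument. In the binary case, the entropy constraint matters only through the mass of the most likely message. It would be useful to know whether the few largest masses determine the tradeoff for other small alphabets.

## A THEORETICAL RESULTS

### A.1 PROOF OF THE DECOMPOSITION

*Proof of Lemma 1.* All terms of (7) are nonnegative, so it suffices to work on one atom of $T$ and then average. On that atom $U$ and $V$ are independent. If $\mathbb E[\|U-V\|^2]<\infty$, Fubini's theorem gives a point $v$ with $\mathbb E[\|U-v\|^2]<\infty$. Hence $U$ has a mean, and by symmetry so does $V$.

Let $a,b$ be the two means. The function $F$ in (6) is affine in each argument, so by independence $F(U,V)$ is integrable and

$$\mathbb E[F(U,V)]=F(a,b)=\|a-b\|^2.$$

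Now take expectations in $\|U-V\|^2=\|U-a\|^2+\|V-b\|^2+F(U,V)$. $\square$

*Proof of Theorem 1.* The inequality in (4) holds term by term, by (3) and $W_2^2\ge0$. The rest is three applications of Lemma 1.

**Converse: $T=Z$.** Take a scheme of finite distortion, and put $\hat X=\mathbb E[X|Z]$ and $\hat Y=\mathbb E[Y|Z]$. By (7) and Definition 1,

$$\mathbb E[\|X-Y\|^2]\ge\mathbb E[\|X-\hat X\|^2]+\mathbb E[\|Y-\hat Y\|^2]+W_2^2(p_{\hat X},p_{\hat Y}).$$

As a function of $Z$, the vector $\hat X$ has entropy at most $R$. It is centered, because the integrable vector $X-\hat X$ has mean zero on each atom of $Z$, and hence on each atom of $\hat X$. The same holds for $\hat Y$. Thus $D_{\rm ncr}(p_X,p_Y,R)\ge D_{\rm mse}(p_X,p_Y,R)$.

**Achievability: $T=(\hat X,\hat Y)$.** Take two centered quantizers and any coupling $\pi$ of $p_{\hat X}$ and $p_{\hat Y}$. Write $\mu_a=p_{X|\hat X=a}$ and $\nu_b=p_{Y|\hat Y=b}$. Draw $T=(\hat X,\hat Y)\sim\pi$, and given $T=(a,b)$ draw $(X,Y)\sim\mu_a\otimes\nu_b$. The pairs $(X,\hat X)$ and $(Y,\hat Y)$ keep their original laws.

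Given $\hat X=a$, the law of $(X,Y)$ is the product $\mu_a\otimes\sum_b\pi(b|a)\nu_b$, so $(X,\hat X,Y)$ is a scheme. Since $\mu_a$ and $\nu_b$ have means $a$ and $b$, (7) gives

$$D_{\rm ncr}(p_X,p_Y,R)\le\mathbb E[\|X-\hat X\|^2]+\mathbb E[\|Y-\hat Y\|^2]+\mathbb E_\pi[\|\hat X-\hat Y\|^2].$$

Taking the infimum over $\pi$ and then over the quantizers completes the proof of (4).

**Upper bound: $T=\hat X^*$.** We may assume that the right side of (5) is finite. Apply (7) with $U=X$ and $V=T=\hat X^*$. The vector $A=\mathbb E[X|\hat X^*]$ is a function of $\hat X^*$ and hence a quantizer, so

$$D_{\rm mse}(p_X,R)=\mathbb E[\|X-A\|^2]+\mathbb E[\|A-\hat X^*\|^2]\ge D_{\rm mse}(p_X,R)+\mathbb E[\|A-\hat X^*\|^2].$$

Therefore $A=\hat X^*$ almost surely, which says that $\hat X^*$ is centered. Likewise $\hat Y^*$ is centered, and inserting the pair into (2) gives (5).

If $p_X=p_Y$ and the two minimizers are the same, the Wasserstein term in (5) is zero and the two bounds coincide. $\square$

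**Remark 1.** The equality $D_{\rm ncr}(p_X,p_X,R)=2D_{\rm mse}(p_X,R)$ does not require a minimizer. Let $Z$ be any quantizer of finite error, and let $Y$ be a conditionally independent copy of $X$ given $Z$. Lemma 1 with $T=Z$, applied to $(X,Y)$ and then to $(X,Z)$, gives

$$\mathbb E[\|X-Y\|^2]=2\,\mathbb E[\|X-\mathbb E[X|Z]\|^2]\le2\,\mathbb E[\|X-Z\|^2].$$

Take the infimum over $Z$. The reverse inequality is (4).

### A.2 BINARY CASE

*Proof of Theorem 2.* Let $R\le H_b(q)$ and $t=H_b^{-1}(R)\le q$. Given a scheme, write $P_{xy}=\mathbb P(X=x,Y=y)$. Its distortion is $2-q_X-q_Y-2P_{00}$, so the task is to maximize $P_{00}$. Note that $P_{00}-P_{11}=1-q_X-q_Y\ge0$.

Let $z$ be a most likely value of $Z$, with probability $\theta$. From $-\log_2\theta\le H(Z)\le1$ we get $\theta\ge1/2$. Then $H_b(\theta)\le H(Z)\le H_b(t)$ gives $\theta\ge1-t$.

Put $Q_{xy}=\mathbb P(X=x,Y=y,Z=z)\le P_{xy}$. Conditional independence gives $Q_{00}Q_{11}=Q_{01}Q_{10}\le P_{01}P_{10}$. Both $Q_{00}$ and $Q_{11}$ are at most $P_{00}$, so $(P_{00}-Q_{00})(P_{00}-Q_{11})\ge0$. Hence

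$$P_{00}(Q_{00}+Q_{11})\le P_{00}^2+P_{01}P_{10}.$$

Adding $P_{00}(Q_{01}+Q_{10})\le P_{00}(P_{01}+P_{10})$ yields

$$(1-t)P_{00}\le\theta P_{00}\le(P_{00}+P_{01})(P_{00}+P_{10})=(1-q_X)(1-q_Y).\tag{9}$$

The scheme of Liu et al. (2022, Figure 6) attains this bound. Take $Z\sim\mathcal B(t)$. If $Z=1$, set $X=Y=1$. If $Z=0$, let $X$ and $Y$ be independent and equal to zero with probabilities $(1-q_X)/(1-t)$ and $(1-q_Y)/(1-t)$, which are at most one because $t\le q$. This proves (8).

At $t=q$, formula (8) equals $|q_X-q_Y|$. Every coupling has at least this distortion, so the value stays the same at all larger rates. $\square$

**Remark 2.** The equality case of (5) can fail if different minimizers are chosen. Take $q_X=q_Y=1/2$ and $0<R<1$ in the scheme above, and put $\hat X=\mathbb E[X|Z]=\mathbb E[Y|Z]$. By (7), the error of $\hat X$ is half of $D_{\rm ncr}$, so by Remark 1 it attains (3). By symmetry, so does $1-\hat X$ as a quantizer of $1-X\sim\mathcal B(1/2)$. Now $\hat X$ takes the values $1$ and $(1-2t)/(2-2t)>0$, so $1-\hat X$ never equals $1$. The two laws differ, their Wasserstein distance is positive, and (5) is strict for this pair.
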